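\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}

\title{How Fast Can Related Tasks Separate? Tensorization of Jensen-Shannon Task Relatedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Meta-learning relies on similarity among tasks. Jose and Simeone \cite{js} measure it by the average Jensen-Shannon (JS) divergence between the $m$-sample distributions of two independently drawn tasks. They note that this measure, unlike its Kullback-Leibler (KL) counterpart, does not reduce to a single-sample quantity. We determine how fast it can grow with $m$. Write it as $(1-A_m)\log 2$. For a fixed pair of tasks, $A_m$ can decay almost as fast as $A_1^{2m}$. We show that every task environment instead satisfies $A_m\ge A_1^m/\min\{\sqrt m,\,1+m\log(1/A_1)\}$, and that this is optimal within a factor of $6$ for all $m$ and $A_1$. We also find the exact asymptotics of the worst case, which for fixed $A_1<1$ is $(1.701\ldots)A_1^m/\sqrt m$. The same analysis gives the smallest error with which two random tasks can be told apart, and the optimal exponent in the conversion from KL to JS relatedness.
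\end{abstract}

\section{Introduction}
Hypothesis testing compares two fixed distributions, whereas meta-learning compares tasks drawn at random from a common environment \cite{baxter}. Accordingly, Jose and Simeone \cite{js} call an environment $\epsilon$-related when the divergence between the data set distributions of two independent tasks has mean at most $\epsilon$, and they bound the meta-generalization gap in terms of $\epsilon$. This parameter depends on the number $m$ of samples per task. For the KL divergence it is proportional to $m$, but it is infinite when supports differ. For the JS divergence it is always finite, but its dependence on $m$ is not explicit. We ask: \textit{If tasks are JS related at the level of one sample, how unrelated can they be at the level of $m$ samples?}

One could bound the divergence for each pair of tasks and then average. We show that this gives the wrong exponential rate. Because the two tasks are independent and identically distributed (i.i.d.), JS relatedness obeys a tensorization inequality that the JS divergence itself violates by an exponential factor.

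\subsection{Related Work}
Pairwise divergences measure task relatedness in \cite{lucas,js,chen}. The JS version is a task-level instance of the conditional mutual information used in \cite{sz,hd}. Cruz, Calmon and Yu \cite{cruz} characterize the $f$-divergences that tensorize exactly, and the JS divergence is not among them.

The closest results are the extremes of information combining \cite{land,ssz}. In the notation of the abstract, they give $A_m\ge A_1^m$ for a pair of distributions that forms a \textit{symmetric} binary-input channel, with equality for the erasure channel. For general pairs, comparison with the Bhattacharyya coefficient \cite{ja} gives $A_m\ge A_1^{2m}$. Bounds in the opposite direction, which guarantee that information accumulates, appear in \cite{eos,richter}. None of these works uses the fact that the pair is drawn i.i.d.

The idea that a random pair is governed by the Bhattacharyya coefficient is familiar from random coding, where it gives the pairwise error exponent of a fixed channel \cite{gallager}. Here each task is drawn once and reused for all samples, and the bounds are uniform over environments. We use the known Hilbertian structure and Fourier transform of the JS kernel \cite{ft,hb,vz}. One step, inequality \eqref{eq:dilate}, is in the spirit of the comparison inequalities for i.i.d. differences of Alon and Yuster \cite{ay}.

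\subsection{Main Contributions}
We determine the smallest value of $A_m$ compatible with a given lower bound on $A_1$, within a factor of $6$ for all parameters (Theorem~\ref{thm:all}), and with the exact leading constant as $A_1^m\to0$ with $A_1$ bounded away from zero (Theorem~\ref{thm:exact}). Erasure environments have the worst exponent, but the true worst case is smaller by an unbounded factor. We also strengthen the KL-to-JS conversion of \cite{js} for large $\epsilon$.

\section{Problem Definition}
This section introduces the measures of relatedness and the extremal problem. Logarithms are natural.

\subsection{Task Environment}
An environment consists of a task distribution $P_T$ and data distributions $P_{Z|\tau}$. We assume that these have jointly measurable densities $p_\tau(z)$ with respect to a $\sigma$-finite measure, written $dz$. A data set $S$ from task $\tau$ has law $P_{S|\tau}=P_{Z|\tau}^{\otimes m}$ and density $p_\tau(\z)=\prod_{j=1}^m p_\tau(z_j)$. Throughout, $T$ and $T'$ are independent draws from $P_T$.

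\subsection{Measures of Task Relatedness}
\begin{definition}[\cite{js}]
Let $\epsilon_m=\E[D_{\rm JS}(P_{S|T}\|P_{S|T'})]$. The environment is $\epsilon$-JS related if $\epsilon_m\le\epsilon$. It is $\epsilon$-KL related if $\E[D_{\rm KL}(P_{S|T}\|P_{S|T'})]\le\epsilon$.
\end{definition}

For distributions $P,Q$ with densities $p,q$, define the \textit{affinity}
\begin{align*}
A(P,Q)&=1-\frac{D_{\rm JS}(P\|Q)}{\log2}=\int k(p(z),q(z))\,dz,\\
k(p,q)&=\frac{(p+q)\log(p+q)-p\log p-q\log q}{2\log 2}.
\end{align*}
We study the averages
\begin{align*}
A_m&=\E[A(P_{S|T},P_{S|T'})]=1-\epsilon_m/\log2,\\
e_m&=\tfrac12\,\E\int\min\{p_T(\z),p_{T'}(\z)\}\,d\z,\\
\beta_m&=\E\int\sqrt{p_T(\z)p_{T'}(\z)}\,d\z .
\end{align*}
To interpret them, let a fair bit $Y$ select which of $T,T'$ generates $S$. Then $\epsilon_m=I(Y;S|T,T')$. Hence $A_m$ is the least log-loss, in bits, for deciding which of two random tasks produced the data, and $e_m$ is the least error probability. The quantity $\beta_m$ is the average Bhattacharyya coefficient.

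\subsection{Worst-Case Growth}
The chain rule gives $\epsilon_1\le\epsilon_m\le m\epsilon_1$. The lower bound is attained when distinct tasks have disjoint supports, so the question is how large $\epsilon_m$ can be. For $a\in(0,1)$, define
\begin{equation}
\Phi_m(a)=\inf_{A_1\ge a}A_m,\qquad \Psi_m(a)=\inf_{A_1\ge a}e_m ,
\end{equation}
where the infima range over all environments. The next example shows what happens when the pair is fixed.

\begin{example}\label{ex:pair}
Let $P=(1,0)$ and $Q=(q,1-q)$ with $0<q<1$, and put $a=A(P,Q)=k(1,q)$. Then
\[
A(P^{\otimes m},Q^{\otimes m})=k(1,q^m)=q^{m+o(m)}.
\]
Strict concavity of $k(1,\cdot)$ gives $q<a$, so this is exponentially smaller than $a^m$. Moreover, $\log q/\log a\to2$ as $q\to1$. Thus the factor $2$ in the exponent of the pairwise bound $a^{2m}$ cannot be replaced by a smaller constant.
\end{example}

\section{Main Results}
In this section we characterize $\Phi_m$, first for all parameters and then asymptotically. We write
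\begin{equation}
\theta=m\log(1/a),\qquad \Lambda=\min\{\sqrt m,\,1+\theta\}.
\end{equation}

\subsection{Bounds for Every Number of Samples}
\begin{theorem}\label{thm:all}
For all $m\ge1$ and $a\in(0,1)$,
\begin{equation}\label{eq:all}
\frac{a^m}{\Lambda}\le\Phi_m(a)\le\frac{6\,a^m}{\Lambda}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:all}.
\end{IEEEproof}

To see why Example~\ref{ex:pair} has no counterpart for environments, note that $k(p,q)/\sqrt{pq}$ decays exponentially in $|\log(p/q)|$. For a fixed pair, the log-likelihood ratio on the common support can stay at a distance of order $m$ from zero. In an environment, for each fixed data set, this ratio is the difference of two i.i.d. variables. Such a difference can avoid the origin only by spreading out, and this costs only the factor $\Lambda$. One part of the proof is the following comparison, which holds for any observation model.

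\begin{lemma}\label{lem:bhatt}
Every environment satisfies
\begin{equation}\label{eq:bhatt}
\frac{\beta_m}{1+\log(1/\beta_m)}\le A_m\le\beta_m .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:all}.
\end{IEEEproof}

The upper bound in \eqref{eq:bhatt} is known for each pair \cite{ja}. The lower bound is false for pairs, whose affinity can be of the order of the squared Bhattacharyya coefficient, up to a logarithmic factor.

\subsection{Exact Asymptotics}
Define the constants
\begin{equation}
c=\frac{1-\log2}{8\log2}=0.0553\ldots,\quad K=\frac{2\pi}{\log2}=9.064\ldots,
\end{equation}
and the function $J(b)=\int_{-b}^{b}e^{-2cx^2/m}\,dx$.

\begin{theorem}\label{thm:exact}
Fix $a_0>0$. Let $m\to\infty$, and let $a=a(m)\in[a_0,1)$ satisfy $\theta\to\infty$. Then
\begin{equation}\label{eq:exact}
\Phi_m(a)\sim\frac{K\,a^m}{J(\theta)},\qquad
\Psi_m(a)\sim\frac{2\,a^m}{J(\theta)}.
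\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}

The two terms in $\Lambda$ correspond to the two extremes of \eqref{eq:exact}. If $\theta/\sqrt m\to\infty$, and in particular for every fixed $a$, then
\begin{equation}
\Phi_m(a)\sim\sqrt{\frac{\pi(1-\log2)}{(\log2)^3}}\;\frac{a^m}{\sqrt m}.
\end{equation}
The constant equals $1.701\ldots$ and does not depend on $a$. If instead $\theta\to\infty$ and $\theta/\sqrt m\to0$, then $\Phi_m(a)\sim\pi a^m/(\theta\log2)$.

When $\theta$ stays bounded, we do not determine $\Phi_m(a)$ exactly. For $\theta\to0$, the elementary bound $\epsilon_m\le m\epsilon_1$ is already tight to first order. Our results therefore mainly concern the approach of $\epsilon_m$ to $\log 2$, where tasks become identifiable.

\subsection{Consequences for $\epsilon$-JS and $\epsilon$-KL Related Environments}
The first consequence gives an admissible parameter for the meta-generalization bound \cite[Cor.~III.3]{js} from single-sample relatedness alone.

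\begin{corollary}\label{cor:js}
An environment with $A_1=a\in(0,1)$ is $\epsilon$-JS related for $\epsilon=\min\{m\epsilon_1,(1-a^m/\Lambda)\log2\}$. Moreover, for $\delta\in(0,1)$, the inequality $\epsilon_m\ge(1-\delta)\log2$ requires
\begin{equation}\label{eq:samples}
m\ge\frac{\log(1/\delta)-\log(1+\log(1/\delta))}{\log(1/a)}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
The first claim follows from \eqref{eq:all} and the chain rule. For the second, \eqref{eq:all} gives $\theta+\log(1+\theta)\ge\log(1/\delta)$. Either $\theta\ge\log(1/\delta)$, or $\log(1+\theta)\le\log(1+\log(1/\delta))$. Both cases give \eqref{eq:samples}.
\end{IEEEproof}

For $a$ near $1$ and small $\delta$, the fixed pair of Example~\ref{ex:pair} reaches affinity $\delta$ with about half as many samples as \eqref{eq:samples}.

Next, \cite[Lemma~II.1]{js} converts $\epsilon$-KL relatedness into $\min\{\log2,\epsilon/2\}$-JS relatedness, which is vacuous for $\epsilon\ge2\log2$. The following conversion is never vacuous.

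\begin{corollary}\label{cor:kl}
An $\epsilon$-KL related environment satisfies
\begin{equation}\label{eq:kl}
\epsilon_m\le\Bigl(1-\frac{e^{-\epsilon/2}}{1+\epsilon/2}\Bigr)\log2 .
\end{equation}
For each fixed $m$, the exponent $\epsilon/2$ is optimal as $\epsilon\to\infty$.
\end{corollary}
\begin{IEEEproof}
Jensen's inequality gives $\int\sqrt{pq}\ge e^{-D_{\rm KL}(P\|Q)/2}$, and then $\beta_m\ge e^{-\epsilon/2}$. Now apply Lemma~\ref{lem:bhatt}.

For optimality, let $q=e^{-\epsilon/(2m)}\le1/2$ and let $T$ be uniform on $\{1,\dots,M\}$. A sample from task $n$ consists of $M$ independent bits, where bit $n$ has mean $1-q$ and the others have mean $q$. Per sample, two distinct tasks have KL divergence at most $2\log(1/q)$ and Bhattacharyya coefficient at most $4q$. So the environment is $\epsilon$-KL related, and $A_m\le\beta_m\le4^me^{-\epsilon/2}+1/M$. Let $M\to\infty$.
\end{IEEEproof}

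Averaging again halves the exponent. For $m=1$, the fixed pair $(q,1-q)$, $(1-q,q)$ with KL divergence $\epsilon\to\infty$ has affinity $e^{-(1+o(1))\epsilon}$.

\section{Examples}
We consider one environment that is far from the worst case, and one that attains it asymptotically.

\subsection{Gaussian Mean Estimation}
As in \cite{js}, let $P_{Z|\tau}=\mathcal N(\tau,\sigma_Z^2)$ and let $P_T$ be Gaussian with variance $\sigma_T^2$. The KL parameter is $\epsilon=m\sigma_T^2/\sigma_Z^2$. We have
\[
\int p_\tau^{1/2+it}p_{\tau'}^{1/2-it}\,d\z
=\exp\Bigl(-\frac{m(1+4t^2)(\tau-\tau')^2}{8\sigma_Z^2}\Bigr).
\]
Averaging over the tasks and using Lemma~\ref{lem:kernel}(b) below gives
\[
\epsilon_m=\log2-\int_\R\frac{\bigl(1+\epsilon(1+4t^2)/2\bigr)^{-1/2}}{(1+4t^2)\cosh\pi t}\,dt .
\]
This exact value can replace the estimate $\min\{\log2,\epsilon/2\}$ used in \cite{js}. Here $A_m$ decays only as $m^{-1/2}$, because nearly identical tasks are drawn with probability of that order.

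\subsection{Private Symbols and Missing Regions}\label{sec:worst}
A task is a pair $(x,n)$. Its type $x$ is real, and its label $n$ is independent of $x$ and uniform on $\{1,\dots,M\}$. Given a function $y(x)\ge|x|$, set
\[
\alpha_x=e^{-(y(x)-x)/(2m)},\qquad \rho_x=e^{-(y(x)+x)/(2m)},
\]
both of which lie in $(0,1]$. With probability $1-\alpha_x$, a sample is the symbol $n$. Otherwise it is uniform on $\{z\in[0,1]^M:z_n\le\rho_x\}$. A task thus reveals itself both by a symbol that it emits and by a region that it avoids. Its type sets the balance between the two.

Consider tasks $(x,n)$ and $(x',n')$ with $n\ne n'$, and write $y=y(x)$, $y'=y(x')$. Their $m$-sample densities are both positive on a set of volume $(\rho_x\rho_{x'})^m$, where they equal $e^x$ and $e^{x'}$. With
\begin{equation}\label{eq:kappa}
\kappa(x)=k(e^{x/2},e^{-x/2}),
\end{equation}
the affinities for one sample and for $m$ samples are therefore
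\begin{equation}\label{eq:pairaff}
e^{-\frac{y+y'}{2m}}\kappa\Bigl(\frac{x-x'}m\Bigr)
\quad\mbox{and}\quad e^{-\frac{y+y'}2}\kappa(x-x').
\end{equation}
The $m$-sample error probability is $\frac12e^{-(y+y')/2}e^{-|x-x'|/2}$.

If all types are zero and $y=\theta$, then distinct tasks form an erasure channel, and letting $M\to\infty$ gives $\Phi_m(a)\le a^m$. Spreading the types over a range of order $\Lambda$ barely affects the first expression in \eqref{eq:pairaff}, but divides the mean of the second by a factor of order $\Lambda$. A truncated Gaussian law for the types is asymptotically optimal (Lemma~\ref{lem:construct}).

\appendices
\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
We express $A_m$ as a quadratic form in the law of the log-likelihood of a random task. By homogeneity, $k(p,q)=\sqrt{pq}\,\kappa(\log p-\log q)$ for $p,q>0$, and $k(p,q)=0$ if $pq=0$. We need three lemmas, which are proved at the end of this appendix.

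\begin{lemma}\label{lem:kernel}
Let
\[
\gamma(x)=\frac{e^{-x/2}(1-e^{-e^x})}{\sqrt{2\log2}},\quad
w(t)=\frac{1/\log2}{(1+4t^2)\cosh\pi t},
\]
and define $\gamma_x\in L^2(\R)$ by $\gamma_x(y)=\gamma(x-y)$. Then:
\begin{itemize}
\item[(a)] $\kappa(x-x')=\langle\gamma_x,\gamma_{x'}\rangle$, and $\int\kappa=(\int\gamma)^2=K$;
\item[(b)] $\kappa(x)=\int w(t)e^{itx}dt$;
\item[(c)] $\kappa(x)=\E[e^{-Vx^2}]$ for a random variable $V>0$ with $\E V=c$.
\end{itemize}
In particular, $\kappa$ is smooth, even and strictly decreasing on $[0,\infty)$, and $e^{-cx^2}\le\kappa(x)\le1$.
\end{lemma}

\begin{lemma}\label{lem:small}
Let $D$ be the difference of two i.i.d. real random variables, with $\E\cosh(D/2)<\infty$. Then
\[
\E\kappa(D)\ge\frac1{1+\log\E\cosh(D/2)} .
\]
\end{lemma}

\begin{lemma}\label{lem:construct}
If $b>0$ and $b+2cb^2/m\le\theta$, then $\Phi_m(a)\le Ka^m/J(b)$ and $\Psi_m(a)\le2a^m/J(b)$.
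\end{lemma}

For a finite measure $\nu$ on $\R$, with mass $|\nu|$ and Fourier transform $\hat\nu$, put
\begin{align}
\|\nu\|^2&=\iint\kappa(x-x')\,d\nu(x)\,d\nu(x')\nonumber\\
&=\int w(t)|\hat\nu(t)|^2dt=\Bigl\|\int\gamma_x\,d\nu(x)\Bigr\|_{L^2}^2 .\label{eq:norm}
\end{align}
This satisfies the triangle inequality, and $\|\nu\|\le|\nu|$. Since $w$ decreases in $|t|$, for $\lambda\ge1$ we have
\begin{equation}\label{eq:dilate}
\iint\kappa\Bigl(\frac{x-x'}\lambda\Bigr)d\nu\,d\nu
=\int\lambda w(\lambda t)|\hat\nu(t)|^2dt\le\lambda\|\nu\|^2 .
\end{equation}

Let $\bar p(\z)=\E[p_T(\z)]$. Data sets for which $\bar p(\z)$ is zero or infinite contribute nothing to our integrals and are ignored. Define a measure on $\R$ by
\[
\nu_\z(F)=\E\bigl[\sqrt{p_T(\z)}\,\one\{\log p_T(\z)\in F\}\bigr].
\]
Because $T$ and $T'$ are i.i.d., Tonelli's theorem gives
\begin{equation}\label{eq:quad}
A_m=\int\|\nu_\z\|^2d\z,\qquad\beta_m=\int|\nu_\z|^2d\z .
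\end{equation}
From the definition,
\begin{equation}\label{eq:moments}
\int e^{x/2}d\nu_\z=\bar p(\z),\qquad\int e^{-x/2}d\nu_\z\le1 .
\end{equation}
Markov's inequality then gives, for $R>0$,
\begin{equation}\label{eq:tail}
\nu_\z\{x:|x-\log\bar p(\z)|>R\}\le2e^{-R/2}\sqrt{\bar p(\z)} .
\end{equation}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:bhatt}]
The upper bound follows from \eqref{eq:quad}. For the lower bound, let $D$ be the difference of two independent draws from $\nu_\z/|\nu_\z|$. By \eqref{eq:moments}, $1\le\E\cosh(D/2)\le\bar p(\z)/|\nu_\z|^2$. Lemma~\ref{lem:small} gives
\[
\|\nu_\z\|^2\ge\frac{|\nu_\z|^2}{1+\log(\bar p(\z)/|\nu_\z|^2)} .
\]
Under the probability density $|\nu_\z|^2/\beta_m$, the ratio $\bar p(\z)/|\nu_\z|^2$ has mean $1/\beta_m$. The function $u\mapsto1/(1+\log u)$ is convex on $[1,\infty)$, so Jensen's inequality completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:all}]
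Let $A_1\ge a$. The Bhattacharyya coefficient of a pair is multiplicative, so Jensen's inequality gives $\beta_m\ge\beta_1^m\ge a^m$. The left side of \eqref{eq:bhatt} increases with $\beta_m$. Hence $A_m\ge a^m/(1+\theta)$.

Next, by Lemma~\ref{lem:kernel}(c), the function $u\mapsto\log\kappa(\sqrt u)$ is convex and vanishes at zero. It is therefore superadditive. Together with the Cauchy-Schwarz inequality, this gives
\begin{equation}\label{eq:super}
\prod_{j=1}^m\kappa(d_j)\le\kappa\Bigl(\sqrt{\textstyle\sum_jd_j^2}\Bigr)
\le\kappa\Bigl(\frac{\sum_jd_j}{\sqrt m}\Bigr).
\end{equation}
Take $d_j=\log p_T(z_j)-\log p_{T'}(z_j)$. Jensen's inequality, \eqref{eq:super} and \eqref{eq:dilate} yield
\begin{align*}
a^m&\le\E[A(P_{Z|T},P_{Z|T'})^m]\\
&=\E\int\sqrt{p_T(\z)p_{T'}(\z)}\prod_j\kappa(d_j)\,d\z\\
&\le\int\!\!\iint\kappa\Bigl(\frac{x-x'}{\sqrt m}\Bigr)d\nu_\z(x)\,d\nu_\z(x')\,d\z
\le\sqrt m\,A_m .
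\end{align*}
This proves the lower bound in \eqref{eq:all}.

If $\Lambda\le6$, the upper bound follows from $\Phi_m(a)\le a^m$ (Section~\ref{sec:worst}). Otherwise take $b=0.8\Lambda$. Since $\sqrt m\ge\Lambda>6$, we have $2cb/m<0.015$, and so
\[
b+2cb^2/m\le0.812\Lambda\le\Lambda-1\le\theta .
\]
Also $J(b)\ge2b(1-2cb^2/(3m))\ge1.56\Lambda$. Since $K/1.56<6$, Lemma~\ref{lem:construct} gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:kernel}]
For $p,q>0$,
\[
\int_0^\infty(1-e^{-pu})(1-e^{-qu})\frac{du}{u^2}=2\log2\cdot k(p,q).
\]
Indeed, both sides vanish as $p\to0$, and by Frullani's integral both have $p$-derivative $\log(1+q/p)$. Substituting $p=e^x$, $q=e^{x'}$ and $u=e^{-y}$ gives the first identity in (a).

The Fourier transform of $\gamma$ is $\hat\gamma(t)=-\Gamma(-\frac12+it)/\sqrt{2\log2}$. Since $|\Gamma(\frac12+it)|^2=\pi/\cosh\pi t$, we get $|\hat\gamma|^2=2\pi w$. This gives (b), and also $\int\kappa=(\int\gamma)^2=2\pi w(0)=K$.

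For (c), use $\cosh\pi t=\prod_{n\ge1}(1+4t^2/(2n-1)^2)$. It shows that $w(t)=w(0)\E[e^{-\Xi t^2}]$, where $\Xi=4\xi_0+\sum_{n\ge1}4\xi_n/(2n-1)^2$ and the $\xi_n$ are independent unit exponentials. By (b),
\[
\kappa(x)=w(0)\,\E\bigl[\sqrt{\pi/\Xi}\;e^{-x^2/(4\Xi)}\bigr].
\]
This is a mixture of Gaussian functions with total weight $\kappa(0)=1$. Finally, \eqref{eq:kappa} reads
\[
\kappa(x)\log2=\cosh\tfrac x2\,\log\bigl(2\cosh\tfrac x2\bigr)-\tfrac x2\sinh\tfrac x2 .
\]
Thus $\kappa(x)=1-cx^2+O(x^4)$, and $\E V=c$ by monotone convergence. Jensen's inequality gives $\kappa(x)\ge e^{-cx^2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:small}]
Let $u=\E D^2$. Convexity of $\cosh\sqrt{\,\cdot\,}$ gives $\cosh(\sqrt u/2)\le\E\cosh(D/2)$. For $y\ge0$ we have $\tanh y\ge y/\sqrt{1+y^2}$, and integrating gives $1+\log\cosh y\ge\sqrt{1+y^2}$. It therefore suffices to prove
\begin{equation}\label{eq:var}
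\E\kappa(D)\ge(1+u/4)^{-1/2}.
\end{equation}

If $u\le12$, then $\E\kappa(D)\ge e^{-cu}$. Since $e^{24c}<4$, convexity gives $e^{2cu}\le1+u/4$ on $[0,12]$, and \eqref{eq:var} follows.

If $u>12$, put $v=3u/4$, so that $v>9>4+\pi^2/2$. Then $w(t)\ge w(0)e^{-vt^2}$ for all $t$. The characteristic function of $D$ is nonnegative, so
\begin{align*}
\E\kappa(D)&\ge w(0)\int e^{-vt^2}\E[e^{itD}]\,dt\\
&=w(0)\sqrt{\pi/v}\;\E[e^{-D^2/(4v)}]\\
&\ge\frac{e^{-1/3}}{\log2}\sqrt{\frac{4\pi}{3u}}>\frac2{\sqrt u}.
\end{align*}
This also implies \eqref{eq:var}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:construct}]
In the environment of Section~\ref{sec:worst}, let the type have density $f(x)=e^{-2cx^2/m}/J(b)$ on $[-b,b]$, and let $y(x)=\theta-2cx^2/m$. The hypothesis ensures that $y(x)\ge|x|$.

Condition on distinct labels. Since $\kappa(x)\ge e^{-cx^2}$, the single-sample affinity in \eqref{eq:pairaff} is at least $a\exp(2cxx'/m^2)$. The product $xx'$ has mean zero and is not constant, so the mean affinity is strictly greater than $a$. Labels coincide with probability $1/M$, and hence $A_1\ge a$ for all large $M$.

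Still for distinct labels, the mean $m$-sample affinity is
\[
\frac{a^m}{J(b)}\iint\sqrt{f(x)f(x')}\,\kappa(x-x')\,dx\,dx'\le\frac{Ka^m}{J(b)},
\]
where we used $\sqrt{f(x)f(x')}\le(f(x)+f(x'))/2$. For the error probability, $\kappa(x)$ is replaced by $\frac12e^{-|x|/2}$, whose integral is $2$. Coinciding labels add at most $1/M$ to either mean. Let $M\to\infty$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
We need two more lemmas, proved after the theorem. The first produces the constant $c$, and the second the constant $K$.

\begin{lemma}\label{lem:envelope}
For every $c'\in(0,c)$ there is $\eta>0$ with the following property. Let $\nu$ be a nonzero finite measure supported in a compact interval $I$, and let $G(x)=\int\kappa(x-x')d\nu(x')$. Then $G$ attains its maximum over $\R$, every maximizer $x_*$ lies in $I$, and for all $d\in\R$,
\[
G(x_*+d)\le\|\nu\|\exp(-\min\{c'd^2,\eta\}).
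\]
\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $H:\R\to[0,1]$ be a function whose superlevel sets are intervals. For every finite measure $\nu$ and every $r>0$,
\[
\int H\,d\nu\cdot\int_{-r}^r\gamma\le\|\nu\|\Bigl(\int H(x)^2dx+2r\Bigr)^{1/2}.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
For the upper bounds, apply Lemma~\ref{lem:construct} with the positive root $b$ of $b+2cb^2/m=\theta$. It satisfies $b\ge\theta/(1+2c\theta/m)$. If $\theta\le m^{3/4}$, then $b/\theta=1-o(1)$, and concavity gives $J(b)\ge(b/\theta)J(\theta)$. Otherwise $b\ge m^{3/4}/(1+2c)$, and $J(b)=(1-o(1))J(\infty)$. In both cases $J(b)/J(\theta)\to1$.

For the lower bounds, fix $c'\in(0,c)$ and $r>2\log2$, and consider any environment with $A_1\ge a$. All $o(1)$ terms below are uniform over environments.

\textit{Step 1: Truncation.} Let $R=4\log m$. For a single sample $z$, define $\bar p(z)$ and $\nu_z$ as in Appendix~\ref{app:all} with $m=1$. Let $I_z$ be the closed interval of half-length $R$ centered at $\log\bar p(z)$, and let $\nu_z^\circ$ be the restriction of $\nu_z$ to $I_z$. Put
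\[
g(z)=\|\nu_z^\circ\|,\qquad a_\circ=\int g(z)^2dz .
\]
By \eqref{eq:quad}, \eqref{eq:tail} and Minkowski's inequality, $\sqrt{a_\circ}\ge\sqrt a-2m^{-2}$. Since $a\ge a_0$,
\begin{equation}\label{eq:trunc}
a_\circ^{m/2}\ge(1-o(1))\,a^{m/2}.
\end{equation}

\textit{Step 2: Passage to $m$ samples.} Define
\begin{align*}
G_z(x)&=\one\{x\in I_z\}\int\kappa(x-x')\,d\nu_z^\circ(x'),\\
h(\tau)&=\int\sqrt{p_\tau(z)}\,G_z(\log p_\tau(z))\,dz .
\end{align*}
Then $h\ge0$ and $\E h(T)=a_\circ$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
a_\circ^m\le\E\int\sqrt{p_T(\z)}\prod_{j=1}^mG_{z_j}(\log p_T(z_j))\,d\z .
\end{equation}
We now bound the product by a function of $\log p_T(\z)$.

Let $x_*(z)$ be the smallest maximizer of $G_z$ on $I_z$, and put $d_j=\log p_T(z_j)-x_*(z_j)$ and $D=\sum_jd_j$. If the product is nonzero, then $|d_j|\le2R$ for all $j$. Take $\eta$ from Lemma~\ref{lem:envelope} and set $\lambda_0=\eta/(2R)$. For $0\le\lambda\le\lambda_0$,
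\[
\min\{c'd_j^2,\eta\}\ge\lambda|d_j|-\lambda^2/(4c').
\]
Sum over $j$ and choose $\lambda=\min\{2c'|D|/m,\lambda_0\}$ to obtain
\[
\sum_j\min\{c'd_j^2,\eta\}\ge\min\Bigl\{\frac{c'D^2}m,\frac{m\lambda_0^2}{4c'}\Bigr\}.
\]
Let $\delta_m=\exp(-m\lambda_0^2/(4c'))$, which satisfies $m\delta_m\to0$, and let
\[
H_\z(x)=\max\Bigl\{e^{-c'(x-\sum_jx_*(z_j))^2/m},\ \delta_m\Bigr\}.
\]
By Lemma~\ref{lem:envelope}, the product in \eqref{eq:jensen} is at most $H_\z(\log p_T(\z))\prod_jg(z_j)$. Since $\int\prod_jg(z_j)^2d\z=a_\circ^m$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:cs}
a_\circ^{m/2}\le\Bigl(\int\Bigl(\int H_\z\,d\nu_\z\Bigr)^2d\z\Bigr)^{1/2}.
\end{equation}

\textit{Step 3: Comparison with $A_m$.} Let $W_\z$ be the closed interval of half-length $\theta+r$ centered at $\log\bar p(\z)$. By \eqref{eq:tail},
\[
\int_{\R\setminus W_\z}H_\z\,d\nu_\z\le2e^{-r/2}a^{m/2}\sqrt{\bar p(\z)} .
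\]
The superlevel sets of $H_\z\one_{W_\z}$ are intervals. Among intervals of a given length, a Gaussian function has the largest integral over the centered one. Since $\theta=O(m)$,
\begin{align*}
\int_{W_\z}H_\z(x)^2dx&\le\int_{-\theta-r}^{\theta+r}e^{-2c'x^2/m}dx+2(\theta+r)\delta_m^2\\
&\le\sqrt{c/c'}\,J(\theta)+2r+o(1).
\end{align*}
Apply Lemma~\ref{lem:smooth} to $H_\z\one_{W_\z}$, and use Minkowski's inequality in \eqref{eq:cs}. With \eqref{eq:quad} and \eqref{eq:trunc}, we obtain
\begin{multline*}
\bigl(1-2e^{-r/2}-o(1)\bigr)\,a^{m/2}\int_{-r}^r\gamma\\
\le\sqrt{A_m}\,\bigl(\sqrt{c/c'}\,J(\theta)+4r+o(1)\bigr)^{1/2}.
\end{multline*}
Both $m$ and $\theta$ diverge, so $J(\theta)\to\infty$. Therefore
\[
\liminf\frac{J(\theta)\Phi_m(a)}{a^m}\ge\sqrt{\frac{c'}c}\,(1-2e^{-r/2})^2\Bigl(\int_{-r}^r\gamma\Bigr)^2 .
\]
As $c'\to c$ and $r\to\infty$, the right side tends to $(\int\gamma)^2=K$.

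\textit{Step 4: Error probability.} Let $\tilde\gamma(x)=e^{-x/2}\one\{x>0\}/\sqrt2$. Then $\langle\tilde\gamma_x,\tilde\gamma_{x'}\rangle=\frac12e^{-|x-x'|/2}$, and so
\[
e_m=\int\Bigl\|\int\tilde\gamma_x\,d\nu_\z(x)\Bigr\|_{L^2}^2d\z .
\]
The proof of Lemma~\ref{lem:smooth} uses only the nonnegativity of $\gamma$ and the last expression in \eqref{eq:norm}. We may thus keep Steps 1 and 2 unchanged and repeat Step 3 with $\tilde\gamma$ and $e_m$ in place of $\gamma$ and $A_m$. The resulting constant is $(\int\tilde\gamma)^2=2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:envelope}]
The function $G$ is smooth, strictly increasing to the left of $I$, and strictly decreasing to its right. This proves the claims about maximizers.

Let $v=\|\nu\|^{-1}\int\gamma_x\,d\nu(x)$. It is a unit vector, and $G(x)=\|\nu\|\langle v,\gamma_x\rangle$. Since $\int t^2w(t)dt=-\kappa''(0)=2c$ is finite, the curve $x\mapsto\gamma_x$ has an $L^2$ derivative $\dot\gamma_x$ with $\|\dot\gamma_x\|^2=2c$. Moreover, $|\langle\dot\gamma_{x_*},\gamma_{x_*+d}\rangle|=|\kappa'(d)|$. The equality $G'(x_*)=0$ says that $v$ is orthogonal to $\dot\gamma_{x_*}$. Bessel's inequality gives
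\[
\langle v,\gamma_{x_*+d}\rangle^2\le1-\frac{\kappa'(d)^2}{2c}.
\]
Since $\kappa'(d)=-2cd+o(d)$, there is $d_0>0$, depending only on $c'$, such that the right side is at most $1-2c'd^2\le e^{-2c'd^2}$ for $|d|\le d_0$.

For $|d|>d_0$, maximality of $x_*$ gives
\[
\langle v,\gamma_{x_*+d}\rangle\le\Bigl\langle v,\frac{\gamma_{x_*+d}+\gamma_{x_*}}2\Bigr\rangle
\le\sqrt{\frac{1+\kappa(d_0)}2}.
\]
The last quantity is less than one, and we define it to be $e^{-\eta}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:smooth}]
Let $H^+(y)=\sup_{|x-y|\le r}H(x)$. Each nonempty set $\{H^+>t\}$ is the interval $\{H>t\}$ lengthened by $2r$. Since $H\le1$, integrating over levels gives $\int(H^+)^2\le\int H^2+2r$. Since $\gamma\ge0$,
\[
H(x)\int_{-r}^r\gamma\le\int H^+(y)\gamma(x-y)\,dy=\langle H^+,\gamma_x\rangle .
\]
Integrate with respect to $\nu$, and apply the Cauchy-Schwarz inequality and \eqref{eq:norm}.
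\end{IEEEproof}

\end{document}
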